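# Convergence of the Restarted L-Curve Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vogel showed that the L-curve choice of the Tikhonov parameter can fail to converge as the number $n$ of noisy observations grows. We ask what happens if the method is applied repeatedly to its own residual until the L-curve has no corner left. We assume Gaussian white noise (certain correlations are also allowed), consistent discretizations whose singular values follow a square summable power law, and parameters restricted to $\alpha\ge 1/n$. The procedure then converges in mean square for every nonzero solution. For large $n$ its mean square error is within a constant factor of that of the best Tikhonov parameter, and with high probability it stops after $O(\log^2 n)$ steps. No smoothness of the solution is assumed, and the noise level is not used. For rough solutions, no fixed number of maximum curvature steps suffices. A variant based on the last inflection point matches, up to a constant, iterated Tikhonov regularization of any fixed order. An example shows that both versions can fail when the singular values decay geometrically.

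## 1. Introduction

The L-curve method [5, 6] chooses the parameter $\alpha$ in Tikhonov regularization of an ill-posed equation $Af=z$ without any knowledge of the noise. The solution norm is drawn against the residual norm on logarithmic axes, and $\alpha$ is taken at the corner, the point of greatest curvature.

Two negative results are well known. Hanke [3] gave a deterministic example in which the selected parameter tends to zero too quickly. Vogel [14] considered data

$$z_n=A_nf^*+\eta_n\in R^n, \tag{1.1}$$

where $\eta_n$ is white noise of fixed variance $\sigma^2$ and $n\to\infty$. For rough $f^*$, the expected L-curves approach a limit whose corner lies at a positive $\alpha$. The parameter stagnates, and the solutions do not converge.

This mechanism suggests a question. When the parameter stagnates, part of $f^*$ stays in the residual. The residual then resembles data of the form (1.1), so its L-curve should also have a corner. One can solve again, add the correction, and continue for as long as a corner is present. We call this the *restarted L-curve method*. Does it stop, and does it stop at the right time? The corner might vanish while much of $f^*$ is still missing, or successive corners might lead the iteration into the noise.

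We show that neither happens when the noise is Gaussian and the squared singular values behave like $j^{-p}$, $p>1$ (Assumptions 1–3 below). If corners are sought in $\alpha\ge1/n$, then for every $f^*\ne0$ and all large $n$ the final iterate satisfies

$$\mathcal E\|f^{(K)}-f^*\|^2\le C\inf_{\alpha>0}\mathcal E\|f_{\alpha,n}-f^*\|^2. \tag{1.2}$$

Here $f_{\alpha,n}$ is the Tikhonov solution, $\mathcal E$ denotes expectation, and $C$ is independent of $f^*$ and $\sigma$.

The closest earlier positive result is due to Kindermann and Raik [8]. They replace the curvature by a simpler functional and treat deterministic noise satisfying a Muckenhoupt condition. For $f^*$ in the range of $(A^*A)^\mu$, they obtain the optimal order when $\mu\le1/2$ and $f^*$ satisfies a further regularity condition. Our noise model is different, but (1.2) uses the curvature itself and needs no regularity condition. For sufficiently accurate discretizations it gives the optimal order for all $\mu\le1$, and a variant of the method does so for all $\mu>0$.

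Oracle inequalities are known for rules of Lepskii type [10, 11], which use the noise variance. Rules that avoid it are analyzed by Bauer and Reiß [1], on average over random solutions, and by Jahn [7]. Refitting the residual is Tukey's "twicing" [13]. Our iteration is a nonstationary iterated Tikhonov method, and we follow Hanke and Groetsch [4] in measuring its progress by $\sum_k1/\alpha_k$. Concavity of L-curves, including those of pure noise, is discussed in [5, 12]. We know of no earlier analysis in which the curvature both selects the steps and ends the iteration.

Section 2 describes the operators and the method, and Section 3 collects estimates for the noise. The main results are derived in Section 4. Section 5 treats the test problem of [14] and a severely ill-posed counterexample.

## 2. Operator Approximations and the Restarted Method

Let $A$ be a compact injective operator from a real Hilbert space $\mathcal H$ into another Hilbert space, and let $A_n:\mathcal H\to R^n$ be bounded and onto. Put $T=A^*A$ and $T_n=A_n^*A_n/n$. Suppressing the dependence on $n$, we write the singular system of $A_n$ as

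$$A_nv_j=\sqrt{n\lambda_j}\,u_j,\qquad \lambda_1\ge\dots\ge\lambda_n>0 .$$

**Assumption 1.** $T_ng\to Tg$ for each $g\in\mathcal H$.

**Assumption 2.** There are constants $p>1$, $c\ge1$ and $\ell>0$ such that $1/c\le j^p\lambda_j\le c$ for $1\le j\le n$, and $j^p\lambda_j\to\ell$ whenever $j\to\infty$ and $j/n\to0$.

Represent a data vector $z\in R^n$ by its coefficients $d_j=u_j^Tz/\sqrt n$. Its Tikhonov solution is

$$\arg\min_{g\in\mathcal H}\ \frac1n\|A_ng-z\|^2+\alpha\|g\|^2=\sum_j\frac{\sqrt{\lambda_j}\,d_j}{\lambda_j+\alpha}\,v_j. \tag{2.1}$$

With $x_j=\alpha/(\alpha+\lambda_j)$, the scaled squared residual and the squared solution norm are

$$R[d](\alpha)=\sum_jx_j^2d_j^2,\qquad S[d](\alpha)=\sum_j\frac{\lambda_jd_j^2}{(\lambda_j+\alpha)^2}.$$

The L-curve is $(X,Y)=(\log R,\log S)$, and its signed curvature is

$$\kappa=\frac{X'Y''-X''Y'}{(X'^2+Y'^2)^{3/2}}.$$

We always use the curve of the observed data, not an expected curve.

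The restarted method begins with $f^{(0)}=0$. Given $f^{(k-1)}$, form the L-curve of the residual $z_n-A_nf^{(k-1)}$. If $\kappa\le0$ throughout $[1/n,\infty)$, stop and put $K=k-1$. Otherwise select $\alpha_k\ge1/n$, and obtain $f^{(k)}$ by adding to $f^{(k-1)}$ the Tikhonov solution for that residual. We consider two selections, both taken to be measurable in the data.

* *Corner rule:* $\alpha_k$ is any point of $[1/n,\infty)$ with $\kappa>0$ and $\kappa'\le0$. The global maximizer of $\kappa$ on this interval qualifies, as does any local maximizer with positive curvature.
* *Inflection rule:* $\alpha_k=\sup\{\alpha\ge1/n:\kappa(\alpha)>0\}$.

Lemma 2 will show that $\kappa<0$ for $\alpha>\lambda_1$, so both selections exist. Define

$$r_k(\lambda)=\prod_{i\le k}\frac{\alpha_i}{\alpha_i+\lambda},\qquad t_k=\sum_{i\le k}\frac1{\alpha_i}.$$

Then

$$1-t_k\lambda\le e^{-t_k\lambda}\le r_k(\lambda)\le1. \tag{2.2}$$

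For a function $r$, let $rd$ denote the vector with entries $r(\lambda_j)d_j$. If $z_n$ has coefficient vector $y$, the residual after $k$ steps has coefficient vector $r_ky$.

Our calculations use the quantities

$$P_\nu[d](\alpha)=\sum_jx_j^\nu(1-x_j)d_j^2,\qquad \nu=0,1,\dots.$$

Each $P_\nu^{1/2}$ is a norm in $d$. Also $P_{\nu+1}\le P_\nu$, and $P_\nu^2\le P_{\nu-1}P_{\nu+1}$ by the Cauchy–Schwarz inequality. With $D=\alpha\,d/d\alpha$ we have $Dx_j=x_j(1-x_j)$, so

$$P_1=\alpha S,\qquad DR=2P_2,\qquad DP_\nu=\nu P_\nu-(\nu+1)P_{\nu+1}. \tag{2.3}$$

## 3. Stochastic Model and Noise Estimates

In (1.1), the solution $f^*\neq0$ is deterministic and $\sigma>0$ is fixed. We enlarge $c$ if necessary in the following.

**Assumption 3.** The vector $\eta_n$ is Gaussian with mean zero, and the eigenvalues of its covariance matrix lie in $[\sigma^2/c,\,c\sigma^2]$. There is a constant $\tau>0$ such that $\mathrm{Var}(u_j^T\eta_n)\to\tau^2$ whenever $j\to\infty$ and $j/n\to0$.

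Gaussian white noise satisfies this with $\tau=\sigma$. The coefficients of the data are

$$y=h+e,\qquad h_j=\sqrt{\lambda_j}\,f_j,\qquad f_j=\langle f^*,v_j\rangle,\qquad e_j=u_j^T\eta_n/\sqrt n .$$

We discard the null event on which some $y_j$ vanishes. By (2.1),

$$f^{(k)}-f^*=-r_k(T_n)f^*+\sum_j\frac{1-r_k(\lambda_j)}{\sqrt{\lambda_j}}\,e_jv_j. \tag{3.1}$$

Let $m=1$ under the corner rule, and let $m$ be any fixed positive integer under the inflection rule. Our benchmark is

$$\mathcal O_m(n)=\inf_{\alpha>0}\mathcal E\|f^{[m]}_{\alpha,n}-f^*\|^2,$$

where $f^{[m]}_{\alpha,n}$ results from $m$ Tikhonov steps with the same deterministic parameter $\alpha$.

From now on, $C$ denotes positive constants depending only on $p,c,m$, and $n$ is large. How large may depend on $\sigma$, the operators and the noise covariances. In the lemmas it depends on $f^*$ only through upper and lower bounds for $\|f^*\|$.

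Put

$$B(\alpha)=\|\alpha^m(T_n+\alpha)^{-m}f^*\|,\qquad V(\alpha)=\frac{\sigma^2}{n}\,\alpha^{-1-1/p}.$$

Since $B$ is continuous, positive and nondecreasing, there is a unique $\alpha_*$ with $B(\alpha_*)^2=V(\alpha_*)$. Denote this common value by $V_*$. The bounds $(\alpha/(\alpha+c))^m\|f^*\|\le B(\alpha)\le\|f^*\|$ imply

$$\alpha_*\le n^{-1/(2m+2)},\qquad n\alpha_*\to\infty. \tag{3.2}$$

By monotonicity,

$$V_*\le\max\{B(\alpha)^2,V(\alpha)\}\quad\text{for every }\alpha>0. \tag{3.3}$$

For fixed $\alpha$, Assumption 1 gives $\limsup_nB(\alpha)\le\|\alpha(T+\alpha)^{-1}f^*\|$. This tends to zero with $\alpha$ because $T$ is injective. Hence $V_*\to0$ for each fixed $f^*$.

Let $\Pi$ be the spectral projection of $T_n$ for $[0,\alpha_*]$. The definition of $B$ gives

$$\|\Pi f^*\|^2\le4^mV_*. \tag{3.4}$$

We next determine the shape of the L-curve of the noise. For $\nu=1,2,3$, uniformly in $\alpha\in[1/n,\alpha_*]$,

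$$\mathcal E P_\nu[e](\alpha)=\frac{\tau^2J}{n}\,(I_\nu+o(1)),\qquad J=\Big(\frac\ell\alpha\Big)^{1/p},\qquad I_\nu=\int_0^\infty\frac{t^{p\nu}\,dt}{(1+t^p)^{\nu+1}}. \tag{3.5}$$

Indeed, along any sequence of such $\alpha$ we have $J\to\infty$ and $J/n\to0$. Write the sum as an integral by setting $j=\lceil Jt\rceil$. Then $x_j\to t^p/(1+t^p)$ and $1-x_j\le\min\{1,Ct^{-p}\}$, so dominated convergence applies.

The function $x=t^p/(1+t^p)$ satisfies $t\,dx/dt=px(1-x)$. Integration by parts therefore gives

$$(\nu+1)I_{\nu+1}=(\nu+1/p)I_\nu. \tag{3.6}$$

By (3.5), the Tikhonov variance $\mathcal ES[e](\alpha)$ is comparable to $V(\alpha)$ on $[1/n,\alpha_*]$. At $\alpha=1/n$ it grows like $n^{1/p}$, so the restriction $\alpha\ge1/n$ does not by itself regularize the problem. The mean square error of $f^{[m]}_{\alpha,n}$ is at least $B(\alpha)^2+\mathcal ES[e](\alpha)$, and the second term is decreasing in $\alpha$. Considering $\alpha\ge\alpha_*$ and $\alpha\le\alpha_*$ separately, we find

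$$V_*\le C\,\mathcal O_m(n). \tag{3.7}$$

To pass from expectations to realizations we use [9, Lemma 1]. It states that for independent standard normal $\xi_i$, weights $\mu_i\ge0$ and $t>0$,

$$\Pr\Big\{\Big|\sum\mu_i(\xi_i^2-1)\Big|>2|\mu|_2\sqrt t+2|\mu|_\infty t\Big\}\le2e^{-t}.$$

A form $Q=\sum a_je_j^2$ with $0\le a_j\le1$ is distributed as $\sum\mu_i\xi_i^2$ with $|\mu|_\infty\le c\sigma^2/n$. Since $|\mu|_2^2\le|\mu|_\infty\mathcal EQ$,

$$\Pr\{|Q-\mathcal EQ|>\delta\,\mathcal EQ\}\le2\exp\Big(-\frac{\delta^2n\,\mathcal EQ}{16c\sigma^2}\Big),\qquad0<\delta\le1. \tag{3.8}$$

Fix a small $\delta\le1/2$ depending on $p$. Let $\Omega_n$ be the event that $|Q-\mathcal EQ|\le\delta\,\mathcal EQ$ for all of the following forms:

* $P_\nu[e](\alpha)$, for $\nu=1,2,3$ and $\alpha$ in a geometric grid of ratio $1+\delta$ on $[1/n,\alpha_*]$;
* the block sums $\sum_{j\le i<2j}e_i^2$, for $(c/\alpha_*)^{1/p}\le j\le n/2$;
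* the full sum $\sum_je_j^2$.

There are $O(n)$ such forms, and each has $n\mathcal EQ/\sigma^2\ge\alpha_*^{-1/p}/C$. By (3.2) and (3.8), $\Pr(\Omega_n^c)$ decays faster than every power of $n$. By (2.3), $|D\log P_\nu|\le3$ for $\nu=1,2,3$. Thus on $\Omega_n$ the realizations obey (3.5) throughout $[1/n,\alpha_*]$, up to factors $1+O(\delta)$.

Put $b=c(4/n)^p$. For $s\in[b,\alpha_*]$, the block starting at $j=\lceil(c/s)^{1/p}\rceil$ has $s/C\le\lambda_i\le s$. On $\Omega_n$ its sum is at least $j\sigma^2/(2cn)$, so $\sum_{\lambda_i\le s}\lambda_ie_i^2\ge s^2V(s)/C$. By (3.4), the corresponding sum for $h$ is at most $4^ms^2V_*$, which is much smaller when $s/\alpha_*$ is small. Using (3.6) and the triangle inequality, we obtain

**Lemma 1.** Let $\gamma=1/(2p)$. Under Assumptions 2 and 3 there is $\theta_0\in(0,1]$, depending only on $p,c,m$, such that for large $n$, on $\Omega_n$, we have $\sum e_j^2\le C\sigma^2$ and

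$$S[e](\alpha)\le CV(\alpha),\qquad 1/n\le\alpha\le\alpha_*, \tag{3.9}$$

$$(\nu+1)P_{\nu+1}[e](\alpha)\ge(\nu+\gamma)P_\nu[e](\alpha),\qquad \nu=1,2,\quad1/n\le\alpha\le\alpha_*, \tag{3.10}$$

$$\sum_{\lambda_j\le s}\lambda_je_j^2\ge s^2V(s)/C,\qquad b\le s\le\alpha_*, \tag{3.11}$$

$$\sum_{\lambda_j\le s}\lambda_jy_j^2\ge s^2V(s)/C,\qquad b\le s\le\theta_0\alpha_*. \tag{3.12}$$

## 4. Analysis of the Restarted Method

We begin with the geometry of a single L-curve, with data $d\ne0$. Define

$$\phi=\frac{P_1}{R},\qquad\rho=\frac{2P_2}{P_1},\qquad w=1-\rho(1+\phi).$$

From (2.3),

$$D\log S=-\rho,\qquad D\log R=\rho\phi,\qquad D\log\phi=w,\qquad D\log\rho=1+\rho-\frac{3P_3}{P_2}.$$

The curvature is therefore

$$\kappa=\frac{\phi\,w}{\rho\,(1+\phi^2)^{3/2}}, \tag{4.1}$$

which is the formula of [14] in the form used in [8]. Thus $\kappa\ge0$ implies $\rho\le1$, and this requires $x_j\le1/2$ for some $j$. If instead $\kappa\le0$ and $\phi\le1$, then $D\log S\le-1/2$.

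Now suppose that $\kappa>0$, $\kappa'\le0$ and $\phi^2\le\rho$. Then $0<w<1$ and $\phi\le1$. Using $Dw=-(1-w)D\log\rho-\rho\phi w$, differentiation of (4.1) gives

$$w\,D\log\kappa=w^2\Big(1-\frac{3\phi^2}{1+\phi^2}\Big)-\rho\phi w-D\log\rho .$$

The left side is nonpositive, and $\rho+\rho\phi w\le1-w$. Hence

$$\frac{3P_3}{P_2}\le2-w-w^2+\frac{3\phi^2w^2}{1+\phi^2}.$$

The last term is at most $3w^2/2$, so the right side is at most $2$. Since $2-w-w^2\le3(1-w)\le6\rho$, it is also at most $6\rho+3\phi^2\le9\rho$. This proves

**Lemma 2.**

(a) If $\kappa(\alpha)\ge0$, then $2P_2\le P_1$ and $\alpha\le\lambda_1$.

(b) If $\kappa\le0$ and $\phi\le1$ on $[\alpha,\beta]$, then $S(\beta)\le(\alpha/\beta)^{1/2}S(\alpha)$.

(c) At a point where $\kappa>0$, $\kappa'\le0$ and $\phi^2\le\rho$, we have $3P_3\le2P_2$ and $P_1P_3\le6P_2^2$.

We next show that the method cannot return often to one scale. Suppose that $s\ge\lambda_n$ and that $\alpha_k\ge2s$ for all $k>k_0$. Put $d=r_{k_0}y$ and

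$$\Lambda=s^2\sum_{\lambda_j>2s}\frac{d_j^2}{\lambda_j}\Big/\sum_{\lambda_j\le s}\lambda_jd_j^2 .$$

Consider a step $k>k_0$ with $\alpha=\alpha_k\in[2^is,2^{i+1}s)$, and let $q=r_{k-1}/r_{k_0}$. Under either rule, Lemma 2(a) gives

$$0\le P_1[qd]-2P_2[qd]=\sum_j\frac{\alpha\lambda_j(\lambda_j-\alpha)}{(\lambda_j+\alpha)^3}\,q(\lambda_j)^2d_j^2 .$$

The fraction is at most $\alpha/\lambda_j$ for $\lambda_j>\alpha$, at most $-4\lambda_j/(27\alpha)$ for $\lambda_j\le s$, and nonpositive in between. Since $q$ is nonincreasing,

$$\Big(\frac{q(\alpha/2)}{q(\alpha)}\Big)^2\le\frac{27}4\Big(\frac\alpha s\Big)^2\Lambda\le27\cdot4^i\Lambda .$$

Each step between $k_0$ and $k$, with parameter $\beta$, contributes the factor $(\beta+\alpha)/(\beta+\alpha/2)\ge1$ to $q(\alpha/2)/q(\alpha)$. This factor is at least $6/5$ if $\beta$ lies in the same dyadic interval as $\alpha$. Taking logarithms yields

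**Lemma 3.** If $s\ge\lambda_n$ and $\alpha_k\ge2s$ for all $k>k_0$, then for each $i\ge1$ at most $C(i+\log(1+\Lambda))$ steps $k>k_0$ have $\alpha_k\in[2^is,2^{i+1}s)$.

Apply this with $k_0=0$ and $s=1/(2n)$. Since $\alpha_k\le\lambda_1$, only $O(\log n)$ intervals occur, and $K$ is almost surely finite. On $\Omega_n$ the sum $\sum y_j^2$ is bounded, so (3.12) gives $\Lambda=O(n^{1-1/p})$. Therefore

$$K\le C\log^2n\quad\text{on }\Omega_n. \tag{4.2}$$

*Until further notice we work on $\Omega_n$.* The filters $r_k$ depend on the noise, so we need estimates that hold simultaneously for a whole class of filters. Call $r:[0,\infty)\to[0,1]$ *admissible* if it is nonincreasing and $r(b)\ge1/2$. By (2.2) and (4.2), $r_k(b)\ge1-bnK\to1$. Hence every $r_k$ is admissible.

Let $r$ be admissible. From (3.12) with $s=b$,

$$R[ry](\alpha)\ge\frac1{16}\sum_{\lambda_j\le b}y_j^2\ge\frac{\sigma^2}C,\qquad\alpha\ge1/n. \tag{4.3}$$

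Since $x_j\lambda_j=\alpha(1-x_j)$,

$$P_\nu[rh]=\alpha\sum_jx_j^{\nu-1}(1-x_j)^2r(\lambda_j)^2f_j^2. \tag{4.4}$$

Thus $P_1[ry]\le2\alpha\|f^*\|^2+C\alpha V(\alpha)$, which tends to zero uniformly on $[1/n,\alpha_*]$. Moreover $P_0[ry]$ is bounded, and

$$\frac{\phi^2}\rho=\frac{P_1^3}{2P_2R^2}\le\frac{P_0P_1}{2R^2}.$$

Consequently the L-curve of every residual satisfies

$$\phi\le1,\qquad\phi^2\le\rho\qquad\text{on }[1/n,\alpha_*]. \tag{4.5}$$

Fix $\alpha\in[1/n,\alpha_*]$. Both $x_j$ and $r(\lambda_j)^2$ are nonincreasing functions of $\lambda_j$. Chebyshev's sum inequality, with weights $x_j^\nu(1-x_j)e_j^2$, shows that filtering cannot decrease $P_{\nu+1}/P_\nu$. Thus (3.10) extends to

$$(\nu+1)P_{\nu+1}[re]\ge(\nu+\gamma)P_\nu[re],\qquad\nu=1,2. \tag{4.6}$$

Let $M=\max_j(1-x_j)r(\lambda_j)$, and let $s$ be the point of $[b,\alpha]$ nearest to a maximizing $\lambda_j$. We have $1-x_j\le\min\{1,\lambda_j/\alpha\}\le s/\alpha$. Also $r(\lambda_j)\le2r(s)$, by monotonicity if $\lambda_j\ge b$ and by $r(b)\ge1/2$ otherwise. So $M\le2r(s)s/\alpha$. For $\lambda_i\le s$ we have $x_i^3(1-x_i)\ge\lambda_i/(16\alpha)$, and (3.11) gives

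$$P_3[re]\ge\frac{r(s)^2s^2V(s)}{C\alpha}\ge\frac{M^2\alpha V(\alpha)}C .$$

Compare this with (4.4). If $m=1$, then $P_3[rh]\le\alpha M^2B(\alpha)^2\le\alpha M^2V_*$. If $r$ vanishes beyond $\alpha_*$, then $P_1[rh]\le4^m\alpha M^2V_*$ by (3.4). Since $V_*/V(\alpha)\le\alpha/\alpha_*$, we obtain, with $\varepsilon^2=C\alpha/\alpha_*$,

$$P_3[rh]\le\varepsilon^2P_3[re]\qquad\text{if }m=1, \tag{4.7}$$

$$P_1[rh]\le\varepsilon^2P_3[re]\qquad\text{if }r=0\text{ on }(\alpha_*,\infty). \tag{4.8}$$

We can now exclude steps with $\alpha=\alpha_k$ much smaller than $\alpha_*$. Let $d=r_{k-1}y$.

Consider first the corner rule, with $r=r_{k-1}$, and suppose that $\varepsilon<1/25$. By (4.7),

$$P_3[d]\ge(1-\varepsilon)^2P_3[re]\ge P_3[re]/4 .$$

By (4.6), $P_1[re]\le3P_3[re]\le12P_1[d]$. Hence $P_1[rh]\le2P_1[d]+2P_1[re]\le26P_1[d]$. Lemma 2(c) applies because of (4.5), so

$$P_2[rh]^2\le P_1[rh]\,P_3[rh]\le104\,\varepsilon^2P_1[d]\,P_3[d]\le625\,\varepsilon^2P_2[d]^2 .$$

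It follows that $P_2[re]\ge(1-5\sqrt\varepsilon)^2P_2[d]$. Using Lemma 2(c) and (4.6) once more,

$$2P_2[d]\ge3P_3[d]\ge3(1-\varepsilon)^2P_3[re]\ge(2+\gamma)(1-\varepsilon)^2(1-5\sqrt\varepsilon)^2P_2[d].$$

This is impossible when $\varepsilon$ is below a threshold depending only on $\gamma$.

For the inflection rule, fix $L$ with $(1+\gamma)(1-4L^{-1/2})>1$, and suppose that $L\alpha\le\alpha_*$. The curvature is nonpositive for parameters above $\alpha$, so Lemma 2(b) gives $S[d](L\alpha)\le L^{-1/2}S[d](\alpha)$. Let $r$ equal $r_{k-1}$ on $[0,L\alpha]$ and vanish elsewhere. This filter is admissible. For $\lambda>L\alpha$ we have $\lambda/(\lambda+\alpha)^2\le4\lambda/(\lambda+L\alpha)^2$. Therefore, at $\alpha$,

$$P_1[ry]\ge P_1[d]-4\alpha S[d](L\alpha)\ge(1-4L^{-1/2})P_1[d].$$

By (4.8), $P_\nu[rh]\le\varepsilon^2P_\nu[re]$ for $\nu=1,2$. If $\varepsilon<1$, Lemma 2(a) and (4.6) now give

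$$P_1[d]\ge2P_2[d]\ge2P_2[ry]\ge(1+\gamma)\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^2(1-4L^{-1/2})P_1[d].$$

This too is impossible for small $\varepsilon$. We have proved

**Lemma 4.** Under Assumptions 2 and 3 there is $\theta\in(0,1]$, depending only on $p,c,m$, such that for large $n$, on $\Omega_n$, every step has $\alpha_k\ge\theta\alpha_*$.

Lemma 4 and (4.2) bound $t_K$ by $C\log^2n/\alpha_*$. A second use of Lemma 3 removes the logarithms. Put $a=\theta\alpha_*$. We may suppose that $t_K>m/a$. Let $k_0$ be the first index with $t_{k_0}\ge m/a$, so that $t_{k_0}\le(m+1)/a$. Concavity gives $\log(1+\lambda/\alpha_k)\ge(a/\alpha_k)\log(1+\lambda/a)$. From this and (2.2),

$$r_{k_0}(\lambda)\le\Big(\frac{\alpha_*}{\alpha_*+\lambda}\Big)^m\quad(\lambda\ge0),\qquad r_{k_0}(\lambda)\ge e^{-m-1}\quad(\lambda\le a).$$

Take $s=\min\{\theta/2,\theta_0\}\,\alpha_*$ and $d=r_{k_0}y$. By (3.9) and (3.12),

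$$\sum_{\lambda_j>2s}\frac{d_j^2}{\lambda_j}\le2B(\alpha_*)^2+8S[e](2s)\le CV_*,\qquad\sum_{\lambda_j\le s}\lambda_jd_j^2\ge\frac{s^2V_*}C .$$

Thus $\Lambda\le C$, and Lemma 3 gives $t_K-t_{k_0}\le C\sum_{i\ge1}i/(2^is)\le C/\alpha_*$. This yields

**Lemma 5.** Under Assumptions 2 and 3, $t_K\le C/\alpha_*$ on $\Omega_n$ for large $n$.

We turn to the two terms of the final error (3.1). By (2.2) and Lemma 5,

$$1-r_K(\lambda)\le\min\{1,t_K\lambda\}\le\frac{C\lambda}{\lambda+\alpha_*}.$$

The noise term therefore has squared norm at most $CS[e](\alpha_*)\le CV_*$.

The other term is $-g$, where $g=r_K(T_n)f^*$, and here we use the stopping rule. The L-curve of $r_Ky$ has $\kappa\le0$ on $[\alpha_*/256,\alpha_*]$. By Lemma 2(b),

$$S[r_Ky](\alpha_*)^{1/2}\le\tfrac14S[r_Ky](\alpha_*/256)^{1/2}.$$

Now $S[r_Kh](\alpha)=\|T_n(T_n+\alpha)^{-1}g\|^2\le\|g\|^2$, and $S[r_Ke]\le CV_*$ at both endpoints. Hence

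$$\|(I-\Pi)g\|\le2S[r_Kh](\alpha_*)^{1/2}\le\tfrac12\|g\|+CV_*^{1/2}.$$

By (3.4), $\|\Pi g\|\le2^mV_*^{1/2}$. It follows that $\|g\|^2\le CV_*$, and so $\|f^{(K)}-f^*\|^2\le CV_*$ on $\Omega_n$.

Outside $\Omega_n$, (3.1) still gives

$$\|f^{(K)}-f^*\|^2\le2\|f^*\|^2+2cn^p\sum_je_j^2 .$$

The second moment of the right side grows polynomially in $n$. By the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes $o(1/n)$ to the mean square error. Since $V_*\ge\sigma^2/n$,

$$\mathcal E\|f^{(K)}-f^*\|^2\le CV_*. \tag{4.9}$$

Together with (3.7), (4.2) and $V_*\to0$, this gives our main result.

**Theorem 1.** Let Assumptions 1–3 hold, and let $f^*\ne0$. Take $m=1$ for the corner rule, or any integer $m\ge1$ for the inflection rule. There are $C=C(p,c,m)$ and $n_0$ such that, for $n\ge n_0$, the restarted method stops almost surely and

$$\mathcal E\|f^{(K)}-f^*\|^2\le C\,\mathcal O_m(n).$$

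The threshold $n_0$ depends on $f^*$ only through upper and lower bounds for $\|f^*\|$. Moreover $f^{(K)}\to f^*$ in mean square, and $\Pr\{K>C\log^2n\}$ decays faster than every power of $n$.

To obtain rates, suppose that $\|T_n-T\|=O(1/n)$. By the resolvent identity,

$$B(\alpha)\le\|\alpha^m(T+\alpha)^{-m}f^*\|+m\|T_n-T\|\,\|f^*\|/\alpha .$$

Inserting $\alpha=n^{-1/(2\mu+1+1/p)}$ in (3.3) and using (4.9), we obtain

**Corollary 1.** In Theorem 1, suppose also that $\|T_n-T\|=O(1/n)$ and $\|\alpha^m(T+\alpha)^{-m}f^*\|=O(\alpha^\mu)$ for some $\mu>0$. Then

$$\mathcal E\|f^{(K)}-f^*\|^2=O\big(n^{-2\mu/(2\mu+1+1/p)}\big).$$

The condition on $f^*$ holds on the range of $T^\mu$ when $\mu\le m$, and the exponent is the usual optimal one for that source condition in white noise [2]. The inflection rule does not involve $m$, so it attains this exponent for every $\mu>0$.

Finally, we show that the number of restarts must be allowed to grow, by adapting the argument of [14]. Suppose that $f^*$ is not in the range of $A^*$, and that each $\alpha_k$ is a global maximizer of the curvature on $[1/n,\infty)$. We claim that for each $k$ there is $a_k>0$ such that $K\ge k$ and $\alpha_k\ge a_k$ on $\Omega_n$ for all large $n$.

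Let $k$ be the first index for which the claim fails. Choose a sequence $n\to\infty$ and data in $\Omega_n$ along which $\alpha_1,\dots,\alpha_{k-1}$ have positive limits, and either $K=k-1$ throughout or $\alpha_k\to0$. Then $r_{k-1}$ converges uniformly on $[0,c]$ to a function $\bar r$ that is bounded away from zero. Thus $\bar g=\bar r(T)f^*$ is outside the range of $A^*$, which equals the range of $T^{1/2}$.

For fixed $\alpha$ we have $S[e](\alpha)\le CV_*\to0$, and hence $P_2[e](\alpha)\to0$. By Assumption 1, the L-curve of $r_{k-1}y$ satisfies

$$S(\alpha)\to\bar S(\alpha)=\|T(T+\alpha)^{-1}\bar g\|^2,\qquad S'(\alpha)\to\bar S'(\alpha)=-2\langle T^2(T+\alpha)^{-3}\bar g,\bar g\rangle .$$

As $\alpha\to0$, dominated convergence gives $\bar S\to\|\bar g\|^2>0$ and $\alpha\bar S'\to0$, while monotone convergence gives $|\bar S'|\to\infty$. By (4.3) and Lemma 1, $R$ stays between positive constants on $[1/n,\infty)$.

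At a sufficiently small fixed $\alpha$, therefore, we eventually have $\rho\le1/4$, with $\phi$ in a compact subset of $(0,1]$. By (4.1), $\kappa(\alpha)$ stays above a positive constant. So $K\ge k$, and we must have $\alpha_k\to0$. But $S(\alpha_k)$ is bounded by Lemma 4 and (3.9), and $|S'(\alpha_k)|\to\infty$ because $|S'|$ is decreasing. Hence

$$\kappa(\alpha_k)\le\frac{S(\alpha_k)^2}{R(\alpha_k)\,|S'(\alpha_k)|}\to0,$$

contrary to maximality. This proves the claim.

For fixed $k$, then, $t_k$ is bounded on $\Omega_n$. In (3.1) the first term has norm at least $e^{-ct_k}\|f^*\|$. The second has squared norm at most $t_k^2(1+c)^2S[e](1)\to0$. We conclude

**Theorem 2.** Let Assumptions 1–3 hold, let $f^*$ lie outside the range of $A^*$, and let every step maximize the curvature on $[1/n,\infty)$. For each fixed $k$ there is $\varepsilon_k>0$ such that

$$\Pr\{K\ge k\ \text{ and }\ \|f^{(k)}-f^*\|\ge\varepsilon_k\}\to1 .$$

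## 5. Two Examples

The first example is the test problem of [14], here with moment discretization. On $L^2(0,1)$, let $A$ be convolution with the periodic extension of $a(x)=30x(1-x)$, and let

$$[A_nf]_i=(Af)\Big(\frac{i-1}n\Big),\qquad f^*(x)=\pi(1-x).$$

The Fourier coefficients of the kernel are $\hat a_0=5$ and $\hat a_k=-15/(\pi k)^2$ for $k\neq0$, so $A$ is injective. The operator $T$ is the integral over $x$ of the rank one operators $a(x-\cdot)\otimes a(x-\cdot)$, and $T_n$ is a Riemann sum for this integral. The kernel is Lipschitz, so $\|T_n-T\|=O(1/n)$.

The matrix $A_nA_n^*/n$ is circulant, with eigenvalues

$$\sum_{l=-\infty}^\infty|\hat a_{k+ln}|^2=|\hat a_k|^2+O(n^{-4}),\qquad-n/2<k\le n/2 .$$

The remainders are nonnegative, so Assumption 2 holds with $p=4$ and $\ell=3600/\pi^4$.

Assumption 3 holds for Gaussian white noise. It also holds for Gaussian noise with a circulant covariance matrix whose eigenvalues are $\Phi(k/n)$, where $\Phi$ is positive, even and continuous on $[-1/2,1/2]$. Indeed, the $u_j$ may be taken to be discrete sines and cosines with frequencies $|k|\le Cj$, which gives $\tau^2=\Phi(0)$. The method does not need to know $\Phi$.

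The Fourier coefficients of $f^*$ have modulus $1/(2|k|)$ for $k\ne0$. Hence $f^*$ is outside the range of $A^*$, and $\|\alpha(T+\alpha)^{-1}f^*\|^2=O(\alpha^{1/4})$. By Theorem 2, no fixed number of maximum curvature steps converges. By Corollary 1 with $\mu=1/8$, continuing until the corner disappears gives

$$\mathcal E\|f^{(K)}-f^*\|^2=O(n^{-1/6}).$$

The second example shows that Assumption 2 cannot simply be omitted. Let $\{v_j\}$ be a fixed orthonormal basis, let $\lambda_j=2^{-j}$ and $Av_j=\sqrt{\lambda_j}\,v_j$, and put $[A_nf]_j=\sqrt{n\lambda_j}\,\langle f,v_j\rangle$. With Gaussian white noise, Assumptions 1 and 3 hold. The method stops almost surely, since Lemmas 2 and 3 use none of the assumptions.

Put $\alpha=1/n$, and choose $J$ with $5/n\le\lambda_J<10/n$. For a large constant $N$, consider the event

$$|e_J|\ge\frac N{\sqrt n},\qquad\sum_{j>J}2^{J-j}y_j^2\le\frac{20\|f^*\|^2+2\sigma^2}n,\qquad P_1[y](\alpha)\le\frac1{16}\sum_{j>n/2}y_j^2 .$$

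The first condition has a fixed positive probability. The second is independent of it and has probability at least $1/2$, by Markov's inequality. The third has probability tending to one, because $\mathcal EP_1[y](\alpha)=O(1/n)$. The event therefore has probability bounded away from zero.

Suppose that $r_K(\lambda_J)\ge1/2$ on this event. For the final residual, the third condition gives $\phi\le1$ at $\alpha$. In the sum

$$P_1-4P_2=\sum_jx_j(1-x_j)(1-4x_j)\,r_K(\lambda_j)^2y_j^2,$$

the terms with $j<J$ are nonnegative, the $J$th term is at least $y_J^2/160$, and each later term is at least $-30\cdot2^{J-j}y_j^2$. For large $N$ the sum is positive, so $\rho<1/2$. Then $\kappa(1/n)>0$, contrary to the stopping rule.

Hence $r_K(\lambda_J)<1/2$. By (3.1), the $J$th coefficient of the error has modulus at least $N/(2\sqrt{10})-\|f^*\|$, which exceeds $1$ for large $N$. In this example neither rule converges for any $f^*$.

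## 6. Conclusions

For Gaussian noise and power law singular values, as specified in Assumptions 1–3, repetition repairs the stagnation of the L-curve method. With high probability, the residual keeps a corner until the missing part of the solution is of the order of the best Tikhonov error. Corners cannot occur far below the parameter that balances bias and variance, and each scale is visited too rarely for noise to accumulate. The restarted method therefore converges for every nonzero solution and is within a constant factor of the best Tikhonov parameter.

The results are asymptotic in $n$ at a fixed noise level. The constants have not been optimized, and $n_0$ may be large when $\sigma$ is small, so performance at moderate sample sizes remains to be tested. The second example shows that severely ill-posed problems require a modification of the method.
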